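# Quadratic optimization on sparse symmetric sets and on products of simplices: inner approximations are optimal under randomized Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inner polyhedral approximation of a convex set with relative error $\mu$, combined with linear optimization, approximates the range of any quadratic function on the set within a ratio $O(1+\mu)$. Assuming the randomized Gap Exponential Time Hypothesis, we show that on two classes of sets this method is optimal up to a constant factor. On every sequence of permutation-invariant sets in $R^n$ generated by vectors with $n^{o(1)}$ non-zero entries, the best ratio in polynomial time has the order $\max\|x\|_1/\max\|x\|_\infty$. On a product of $k$ simplices, the best ratio in time $n^{\Theta(r)}$, $2\le r\le k$, has the order $k/r$. For convex objectives on this product, the best ratio in polynomial time is $\sqrt k$, up to a factor $O(\log^2k)$. Under the same hypothesis, we exclude $o(k)$-approximations for Densest $k$-Subgraph and for binary constraint satisfaction with $k$ variables.

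## 1 Introduction

Nesterov [1] proved that a quadratic function can be optimized over a simplex with a constant relative accuracy by inspecting the vertices and the midpoints of the edges. He explained this fact by the notion of an *inner polyhedral approximation*, and developed a calculus of these objects. For the simplex itself, the result was later strengthened to an approximation scheme [3]. For more complicated sets, either the error or the size of the inner approximation grows. One can then hope for a better method, such as semidefinite relaxation, which succeeds on the sets convex in squared variables [2]. In this paper we show, under a standard complexity hypothesis, that for two natural generalizations of the simplex there is no better method.

For a compact convex set $\mathcal F$ and $f(x)=\langle Qx,x\rangle+2\langle b,x\rangle$ with symmetric $Q$, denote
$$f^*=\max_{x\in\mathcal F}f(x),\qquad f_*=\min_{x\in\mathcal F}f(x).$$
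We say that an algorithm has *ratio* $\rho$ on $\mathcal F$ if for every such $f$ it finds $x^+,x^-\in\mathcal F$ with
$$f^*-f_*\le\rho\,\big(f(x^+)-f(x^-)\big). \tag{1}$$
Then both points have relative accuracy $1-1/\rho$ in the sense of [1]. The two-sided bounds of [1, Lemma 1], when implementable, give $\rho=1+2\beta$.

All our lower bounds are conditional on the following randomized form of the hypothesis of [6, 7].

**Gap-ETH.** *There exist $\epsilon,\eta\in(0,1)$ and an integer $B$ with the following property. Consider 3-CNF formulas with $N$ variables, each occurring in at most $B$ clauses. No randomized algorithm with running time $O(2^{\eta N})$ distinguishes, with probability $\frac23$, the satisfiable formulas from those in which every assignment violates at least $\epsilon N$ clauses.*

We call the formulas of the second kind *far*. Under this hypothesis we prove three results.

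1. For a permutation-invariant set we define an explicit number $\kappa$, the error of an inner approximation with at most $n^2$ points. If the set is generated by $n^{o(1)}$-sparse vectors, or satisfies a weaker concentration condition, then the ratio $o(\kappa)$ is impossible in polynomial time. This holds for each such sequence of sets, and not only for the worst one.
2. On a product of $k$ simplices with $n$ vertices each, time $O(n^r)$ forces the ratio $\Omega(k/r)$. Inner approximations with at most $kn^r$ points attain this order for $r\le k$.
3. For convex objectives on this product, time $O(n^r)$ forces the ratio $\Omega(\sqrt k/(r\log^2k))$, while $O(\sqrt k)$ is attainable in polynomial time.

The upper bounds are elementary, and the contribution is in the lower bounds. Let us compare them with earlier work.

For general norm balls, Bhattiprolu, Lee and Naor [4] relate approximability to the type 2 constant. Their hardness results require this constant to grow as a power of $n$, and do not determine the order of the ratio. Bhattiprolu [5] proves hardness on the $l_1$-ball for multiplicative approximation of $f^*$, a task different from (1).

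The set $\{0\le x\le e,\ \langle e,x\rangle=k\}$, where $e$ is the vector of all ones, leads to Densest $k$-Subgraph. For this problem, Chalermsook et al. [9], building on [8], excluded the factors $k^{o(1)}$ under Gap-ETH. The factors $o(k)$ were excluded in [12], but under an average-case hypothesis on planted cliques. The product of $k$ simplices leads to binary constraint satisfaction with $k$ variables. Here Dinur and Manurangsi [10] excluded the factor $k/2^{(\log k)^{1/2+\sigma}}$ for every $\sigma>0$, using only deterministic hypotheses. A tight running time for constant gaps in a related problem is given in [11]. To our knowledge, the optimal order $k$ was not known for either problem under a worst-case hypothesis. Our reductions are essentially those of [8, 9] and [10]. What is new is their analysis.

In the lower bounds, algorithms may be randomized, with success probability $\frac23$. The guarantees are required only for large $n$ and for coefficients with $O(\log n)$ bits. In the upper bounds, we count arithmetic operations and calls of an oracle for linear optimization over $\mathcal F$. We write $\log$ for $\log_2$.

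Section 2 converts inner approximations into algorithms. Section 3 treats symmetric sets, and Section 4 treats products of simplices. In Section 5 we pass to convex objectives. A sampling lemma is proved in the Appendix.

## 2 Bounds from inner approximations

We use the following special case of [1, Definition 1]. Unlike [1], we apply it to the feasible set itself, and not to its image in the space of matrices.

**Definition 1** *A finite set $A\subseteq\mathcal F$ is an inner approximation of $\mathcal F$ with error $\mu\ge0$ if*
$$\mathcal F\subseteq(1+\mu)\,\mathrm{Conv}(A)-\mu\,\mathrm{Conv}(A).$$

**Lemma 1** *Given such a set, the ratio $3+6\mu$ is attained with $2|A|$ linear optimizations over $\mathcal F$ and $5|A|$ evaluations of $f$.*

**Proof:**
The function
$$\Phi(z,y)=\langle Qz,y\rangle+\langle b,z+y\rangle=2f\big(\tfrac{z+y}2\big)-\tfrac12f(z)-\tfrac12f(y)$$
is affine in each argument, and $\Phi(x,x)=f(x)$. For each $z\in A$, find a maximizer and a minimizer $y$ of $\Phi(z,\cdot)$ on $\mathcal F$, and evaluate $f$ at $z$, $y$ and $\frac12(z+y)$. Let $\psi^*$ and $\psi_*$ be the extreme values obtained, and $\omega=\psi^*-\psi_*$. Then
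$$\psi_*-\omega\le\Phi(z,y)\le\psi^*+\omega,\qquad z\in\mathrm{Conv}(A),\ y\in\mathcal F. \tag{2}$$
For $x\in\mathcal F$ we have $f(x)=(1+\mu)\Phi(z,x)-\mu\Phi(z',x)$ with some $z,z'\in\mathrm{Conv}(A)$. Hence all values of $f$ lie in an interval of length $3(1+2\mu)\omega$. □

We will also need the identity
$$\langle Q(x-x'),x-x'\rangle=2f(x)+2f(x')-4f\big(\tfrac{x+x'}2\big). \tag{3}$$

## 3 Bounds for symmetric sets

We call a compact convex set $\mathcal F\subset R^n$ *symmetric* if it is invariant under permutations of coordinates and is not contained in the line spanned by $e$. For $1\le k\le n/2$ define its *profile*
$$h(k)=\max_{x\in\mathcal F}\Big(\sum_{i=1}^kx^{(i)}-\sum_{i=k+1}^{2k}x^{(i)}\Big).$$
By sorting the coordinates we see that $h$ is non-decreasing and $0<h(k)\le kh(1)$. Denote
$$\bar h=h(\lfloor n/2\rfloor),\qquad \kappa=\frac{\bar h}{h(1)},\qquad \theta(\delta)=\frac{h(\lfloor n^\delta\rfloor)}{\bar h}.$$

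**Theorem 1**

1. *Every symmetric set has an inner approximation with error $\kappa$ and at most $n^2$ points. With a linear optimization oracle, the ratio $3+6\kappa$ is attained in polynomial time.*
2. *Assume Gap-ETH. For every $r\ge2$ there exist $\delta\in(0,\frac12)$ and $C$ such that, for every sequence of symmetric sets $\mathcal F_n\subset R^n$, no algorithm with running time $O(n^r)$ has ratio $\theta_n(\delta)^3\kappa_n/C$ on $\mathcal F_n$.*

Thus the order of the best ratio in polynomial time is $\kappa_n$ whenever
$$\liminf_{n\to\infty}\theta_n(\delta)>0\quad\text{for every }\delta\in(0,\tfrac12). \tag{4}$$
Here are some examples, with an integer $s=n^{o(1)}$.

- Let $\mathcal F$ be a symmetric set generated by vectors with at most $s$ non-zero entries. Then $h(s)=\bar h=\max_{\mathcal F}\|x\|_1$, and $h(1)$ is between $\max_{\mathcal F}\|x\|_\infty$ and twice this value. So $\theta_n(\delta)=1$ for large $n$. In particular, $\kappa=s$ for $\{0\le x\le e,\ \langle e,x\rangle=s\}$.
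- For $\{\|x\|_2\le1,\ \|x\|_1\le\sqrt s\}$, $s\ge2$, we have $\kappa=\sqrt{s/2}$ and $\theta_n(\delta)=1$ for large $n$.
- Let $\mathcal F$ consist of the vectors for which any $j$ entries have absolute values summing to at most $1+\ln j$. Then $h(k)=1+\ln 2k$. Condition (4) holds, and $\kappa$ has the order $\ln n$.

Some condition like (4) is necessary. On the Euclidean ball the problem is easy, while $\kappa$ has the order $\sqrt n$. Theorem 1 gives no lower bound for the $l_p$-balls with a fixed $p\in(1,2)$.

The lower bound rests on the following statement about graphs.

**Theorem 2** *Assume Gap-ETH. For every $r\ge2$ there exist $\delta_0\in(0,1)$ and an integer $d$ such that no algorithm with running time $O(n^r)$ distinguishes the following two kinds of graphs with $n$ vertices, where $K=\lfloor n^{\delta_0}\rfloor$:*

*(a) the graph contains a clique of size $K$;*

*(b) every set of $j$ vertices, $1\le j\le K$, spans fewer than $dj$ edges.*

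Let us describe the reduction. Given a formula, put
$$\alpha=\frac\eta{9r},\qquad \gamma=\frac{\alpha^3\epsilon}{6B},\qquad \Gamma=\exp(\gamma N),\qquad p=(1-\alpha)^N.$$
A *sample* is a random set $\xi$ of literals. Independently for each variable $u$, it contains $u$ with probability $\alpha$, contains $\neg u$ with probability $\alpha$, and contains neither with probability $1-2\alpha$. We regard $\xi$ as a partial assignment, and call it *admissible* if it does not make all literals of any clause false.

For an arbitrary set $\Lambda$ of literals, let $\Lambda^\perp$ be the set of literals whose negations are not in $\Lambda$. Denote
$$P(\Lambda)=\mathrm{Prob}\{\xi\text{ is admissible and }\xi\subseteq\Lambda\}.$$
We call $\Lambda$ *small* if $P(\Lambda)\le p/\Gamma$. The next lemma is a version of the count of bicliques in [8].

**Lemma 2** *If the formula is far, then for every $\Lambda$ at least one of the sets $\Lambda$, $\Lambda^\perp$ is small.*

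**Proof:**
Call a variable *decided* if $\Lambda$ contains exactly one of its literals. Then $\Lambda^\perp$ contains exactly the same literal of this variable. For an undecided variable, one of the two sets contains both literals and the other contains none. If $j$ variables are undecided, then
$$\mathrm{Prob}\{\xi\subseteq\Lambda\}\cdot\mathrm{Prob}\{\xi\subseteq\Lambda^\perp\}=(1-\alpha)^{2(N-j)}(1-2\alpha)^j\le p^2\exp(-\alpha^2j). \tag{5}$$
For $j\ge\epsilon N/(2B)$ this is at most $p^2/\Gamma^2$.

Let $j<\epsilon N/(2B)$. Assign the decided variables according to $\Lambda$, and the others arbitrarily. At least $\epsilon N-Bj\ge\epsilon N/2$ of the violated clauses contain only decided variables. Among them we can greedily choose at least $\epsilon N/(6B)$ clauses with disjoint sets of variables. Conditionally on $\xi\subseteq\Lambda$, the sample falsifies these clauses independently, each with probability at least $\alpha^3$. So it is admissible with conditional probability at most $1/\Gamma$. The same holds for $\Lambda^\perp$.

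In view of (5), in both cases $P(\Lambda)P(\Lambda^\perp)\le p^2/\Gamma^2$. □

**Proof of Theorem 2.** Take $n=\lfloor\Gamma^{1/2}/p\rfloor$ independent samples $\xi_1,\dots,\xi_n$. Join $i\ne j$ if $\xi_i$ and $\xi_j$ are admissible and their union contains no opposite literals. Note that
$$n\le\exp(3\alpha N)\le\exp(N),\qquad n^r\le2^{\eta N/2}.$$
Hence the graph can be constructed and tested in time $O(2^{\eta N})$. Put
$$t=\lceil4/\gamma\rceil,\qquad \nu=\gamma/8,\qquad d=\lceil t/\nu\rceil,\qquad\delta_0=\nu/t.$$
Then $K^t\le n^\nu\le\Gamma^{1/8}$.

Suppose the formula is satisfiable. The samples contained in a fixed satisfying assignment form a clique. Their number is binomial with mean $np\ge\Gamma^{1/2}-1$. So (a) holds with probability $1-o(1)$.

Suppose the formula is far. We exclude two events.

The first event is that some small set contains $t$ admissible samples. Its probability is at most
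$$4^N(np/\Gamma)^t\le4^N\Gamma^{-t/2}\le4^N\exp(-2N)=o(1).$$

For the second event, define a *chain* of length $v\le K$ by the following data:

- distinct indices $i_1,\dots,i_v$;
- a set $J\subseteq\{1,\dots,v\}$ with $|J|\ge(1-\nu)v$;
- for each $j\in J$, a set of $t$ positions preceding $j$.

Let $\Lambda_j$ be the union of the samples in these $t$ positions. The chain *occurs* if for every $j\in J$ the set $\Lambda_j^\perp$ is small, and $\xi_{i_j}$ is admissible and is contained in $\Lambda_j^\perp$. Revealing the samples in the order of the chain, we see that it occurs with probability at most $(p/\Gamma)^{|J|}$.

There are at most $K^{tv}$ ways to choose $J$ and the preceding positions. For each of them, the sum of the probabilities over all indices is at most
$$n^{v-|J|}(np/\Gamma)^{|J|}\le n^{\nu v}\,\Gamma^{-(1-\nu)v/2}.$$
Since $\nu\le\frac18$, the probability that some chain occurs is at most
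$$\sum_{v\ge1}\Gamma^{(1/8+1/8-7/16)v}=o(1).$$

Assume now that neither event happens, but (b) fails. Deleting vertices of small degree, we get a subgraph with $v\le K$ vertices and minimum degree at least $d$. In a random order of its vertices, each vertex has fewer than $t$ preceding neighbors with probability at most $t/(d+1)\le\nu$. So in some order at least $(1-\nu)v$ vertices have $t$ preceding neighbors.

Take such a vertex, and let $\Lambda$ be the union of the samples of these $t$ neighbors. It contains $t$ admissible samples, so it is not small. By Lemma 2, $\Lambda^\perp$ is small. The sample of our vertex is admissible and lies in $\Lambda^\perp$, by the definition of the edges. Thus a chain occurs, which is a contradiction. □

**Corollary 1** *Under Gap-ETH, Densest $k$-Subgraph has no $o(k)$-approximation in time $g(k)\,n^{O(1)}$, for any function $g$.*

Indeed, for every fixed $k$ and large $n$, the optimum is $k(k-1)/2$ in case (a) and less than $dk$ in case (b). The constant $d$ does not depend on $k$.

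To pass from graphs to symmetric sets, we show that (b) controls the quadratic form on all vectors, including the dense ones.

**Lemma 3** *Let a graph satisfy (b), and let $2\le k\le K$. Let $Q$ be its adjacency matrix plus the identity matrix. Then for every $y$*
$$|\langle Qy,y\rangle|\le7d\,\big(\|y\|_\infty+\tfrac1k\|y\|_1\big)\|y\|_1. \tag{6}$$

**Proof:**
Averaging over subsets of size $k$, we see that a set of $j>k$ vertices spans at most $dj(j-1)/(k-1)$ edges. So a set of any size $j$ spans at most $dj+2dj(j-1)/k$ edges.

Let $y\neq0$ and $M=\|y\|_\infty+\frac1k\|y\|_1$. Select the vertices independently with probabilities $|y^{(i)}|/M$. The number $j$ of selected vertices has mean $\sigma=\|y\|_1/M\le k$, and the mean of $j(j-1)$ is at most $\sigma^2$. Therefore
$$\frac1{M^2}\sum_{\text{edges }\{i,l\}}|y^{(i)}y^{(l)}|\le d\sigma+\frac{2d\sigma^2}k\le3d\sigma.$$
Thus the off-diagonal terms contribute at most $6dM\|y\|_1$. The diagonal contributes at most $M\|y\|_1$. □

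**Proof of Theorem 1.** For $x\in\mathcal F$ denote $\bar x=\frac1n\langle e,x\rangle e$ and $x^\circ=x-\bar x$. If $c$ is a median of the entries of $x$, then $\|x-ce\|_1\le\bar h$. Hence
$$\|x^\circ\|_1\le2\bar h,\qquad\|x^\circ\|_\infty\le h(1). \tag{7}$$

1\. Find $z\in\mathcal F$ with $z^{(1)}-z^{(2)}=h(1)$. For each pair $i<j$ choose two permutations $z_{ij}$, $z_{ji}$ of this vector with $z_{ij}-z_{ji}=h(1)(e_i-e_j)$. Let $A$ consist of these points and the two ends of the segment $\{\bar x:x\in\mathcal F\}$, which lies in $\mathcal F$ by symmetry. All these points are obtained from three linear optimizations.

The entries of $x^\circ$ sum to zero. By (7), $x^\circ\in\bar h\,\mathrm{Conv}\{e_i-e_j:\ i\neq j\}$. So $x^\circ=\kappa(z'-z'')$ with $z',z''\in\mathrm{Conv}(A)$, and
$$x=(\bar x+\kappa z')-\kappa z''.$$
Thus $A$ has error $\kappa$, and Lemma 1 applies.

2\. Take $\delta_0$ and $d$ from Theorem 2, and put $\delta=\delta_0/2$, $C=337d$. Suppose an algorithm has ratio $\rho=\theta^3\kappa/C$, where $\theta=\theta(\delta)$.

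Given a graph with $n/2$ vertices, let $k=\lfloor n^\delta\rfloor$. For large $n$ we have $2\le k\le\lfloor(n/2)^{\delta_0}\rfloor$. Extend the matrix $Q$ of Lemma 3 by zeros to an $n\times n$ matrix, and run the algorithm on
$$f(x)=\langle Qx^\circ,x^\circ\rangle.$$
Accept if (6) fails for $y=(x^+)^\circ$ or $y=(x^-)^\circ$. This test needs no information about $\mathcal F_n$. In case (b) it never accepts.

In case (a), take a clique $I$ of size $k$ and a set $I'$ of $k$ added coordinates. Choose $x\in\mathcal F_n$ whose sums over $I$ and $I'$ differ by $h(k)$. Let $x'$ be obtained by exchanging the entries on $I$ with those on $I'$. The vector $x-x'$ has zero sum, and $\langle Q(x-x'),x-x'\rangle=h(k)^2$. By (3), $f^*-f_*\ge h(k)^2/4$. So one of the returned points satisfies
$$|f(x^\pm)|\ge\frac{h(k)^2}{8\rho}=\frac C8\cdot\frac{h(1)\bar h}\theta.$$
On the other hand, $\bar h/k\le h(1)/\theta$. By (7), the right-hand side of (6) is at most $42d\,h(1)\bar h/\theta$. Hence the test accepts whenever the algorithm succeeds. This contradicts Theorem 2. □

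## 4 Bounds for products of simplices

Let $\Delta_n$ be the standard simplex in $R^n$, and let $\mathcal F=\Delta_n^k$. The rule for direct products in [1, Theorem 3] preserves the error, but multiplies the numbers of points. The next theorem describes the exchange between size and ratio, for inner approximations and for all other methods.

**Theorem 3**

1. *For every integer $r\ge1$, the set $\Delta_n^k$ has an inner approximation with error $\lceil k/r\rceil-1$ and at most $kn^r$ points. So the ratio $6\lceil k/r\rceil$ is attained in time $k^{O(1)}n^{r+O(1)}$.*
2. *Assume Gap-ETH. There is a constant $C$ such that, for all fixed $k$ and $r\ge2$, no algorithm with running time $O(n^r)$ has ratio $k/(Cr)$ on $\Delta_n^k$.*

The constant hidden in $O(n^r)$ may depend on $k$ and $r$ arbitrarily.

We use the reduction of [10]. Fix $k$ and $\alpha\in(0,1)$. Form sets of clauses $T_1,\dots,T_k$, including each clause in each set independently with probability $\alpha$. A *label* of the index $a$ is an assignment to the variables of $T_a$ which satisfies all clauses of $T_a$. Two labels *agree* if they coincide on their common variables.

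**Definition 2** *A pattern is a graph $H$ with $v$ vertices, $2\le v\le k^2$, in which each vertex $w$ carries an index $a(w)\in\{1,\dots,k\}$, and the neighbors of each vertex carry pairwise different indices. We put $\lambda(H)=1$ if all indices in $H$ are different, and $\lambda(H)=\log v$ otherwise. The pattern is realized if each vertex $w$ can be given a label of $a(w)$ so that adjacent labels agree.*

Repeated indices will be needed only in Section 5. We denote by $H[R]$ the subgraph induced by $R$. The following statement adapts the sampling lemma of Karger, Klein and Tarjan [13] from edges to vertices. It is proved in the Appendix.

**Lemma 4** *Let $H$ be a pattern and let $I'$ be a fixed set of indices. Let $I\supseteq I'$ contain every other index independently, with probability at least $\beta>0$. Denote by $R'$ and $R$ the sets of vertices with indices in $I'$ and $I$. Call a vertex split if its neighbors in $R'$ meet at least two components of $H[R]$. Then the expected number of split vertices is at most $\lambda(H)|R'|/\beta$.*

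**Lemma 5** *Let $D=(8B^2/\epsilon)\ln(4B/\epsilon)$, and let $k$ and $\alpha$ be fixed. If the formula is far, then with probability $1-o(1)$, as $N\to\infty$, no pattern $H$ with minimum degree at least $D\lambda(H)/\alpha$ is realized.*

**Proof:**
The number of patterns does not depend on $N$, so it suffices to consider one pattern $H$, with $v$ vertices. Put $\tau=\epsilon/(8B^2\lambda(H))$. Mark each clause in each set $T_a$ independently with probability $\tau$.

For a variable $u$, let $R_u$ be the set of vertices $w$ such that $u$ occurs in a clause of $T_{a(w)}$. Let $R'_u\subseteq R_u$ be defined in the same way by the marked clauses. For a vertex $w$, define two numbers:

- $s_w$ is the number of variables $u$ for which the neighbors of $w$ in $R'_u$ meet at least two components of $H[R_u]$;
- $c_w$ is the number of clauses which are not marked in $T_{a(w')}$ for any neighbor $w'$ of $w$.

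Suppose $H$ is realized. Then on each component of $H[R_u]$ all labels give $u$ the same value. Fix $w$. If $u$ is not counted in $s_w$ and $w$ has neighbors in $R'_u$, give $u$ their common value. Assign the other variables arbitrarily. Consider a clause which is marked at a neighbor $w'$ and has no variable counted in $s_w$. On this clause our assignment coincides with the label of $w'$, so the clause is satisfied. Since the formula is far, $Bs_w+c_w\ge\epsilon N$ for every $w$. Therefore
$$X\equiv\frac1v\sum_w(Bs_w+c_w)\ge\epsilon N. \tag{8}$$

The variable $X$ does not depend on the labels. Let us show that (8) is unlikely.

Fix a variable $u$ occurring in the formula, and condition on the set of indices which have a marked clause with $u$. The other indices have a clause with $u$ independently, with conditional probability at least $\alpha(1-\tau)\ge\alpha/2$. Also $\mathrm E|R'_u|\le B\tau\alpha v$. By Lemma 4,
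$$\mathrm E\sum_wBs_w\le2\lambda(H)B^2\tau vN=\tfrac14\epsilon vN.$$
There are at most $BN$ clauses, and the neighbors of $w$ carry different indices. Hence
$$\mathrm E\,c_w\le BN\exp(-\tau D\lambda(H))=\tfrac14\epsilon N.$$
Thus $\mathrm EX\le\frac12\epsilon N$.

The random choices for different clauses are independent. Changing all choices for one clause changes $X$ by at most $3B+1\le4B$. By the bounded differences inequality [14], the probability of (8) is at most
$$\exp\Big(-\frac{2(\epsilon N/2)^2}{BN(4B)^2}\Big)=o(1).\qquad\square$$

**Proof of Theorem 3.** 1. Divide the factors into $g=\lceil k/r\rceil$ groups of size at most $r$, and fix a vertex $z$ of $\mathcal F$. Let $A$ consist of the vertices which coincide with $z$ outside one group. For $x\in\mathcal F$, let $x_j$ be equal to $x$ on the $j$th group and to $z$ elsewhere. Then $x_j\in\mathrm{Conv}(A)$ and $x=\sum_jx_j-(g-1)z$. So $A$ has error $g-1$, and Lemma 1 applies.

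2\. We may assume $\rho=k/(Cr)\ge1$, since a ratio below one is impossible. Put $\alpha=\eta/(12Br)$. With probability $1-o(1)$ every $T_a$ has at most $2\alpha BN$ clauses; otherwise we stop. Then every index has at most $n=2^{\lceil6\alpha BN\rceil}$ labels, and $n^r=O(2^{\eta N/2})$. If some index has no label, the formula is unsatisfiable. Otherwise, repeating labels if necessary, we identify the labels of $a$ with the $n$ coordinates of the $a$th simplex. Define
$$f(x)=\sum_{a<a'}\ \sum_{\sigma,\sigma'\text{ agree}}x^{(a,\sigma)}x^{(a',\sigma')}.$$
This function is constructed in time $n^2N^{O(1)}$. It is non-negative on $\mathcal F$ and affine in each factor, so its maximum is attained at a vertex. There it counts the agreeing pairs among $k$ labels.

If the formula is satisfiable, then $f^*=k(k-1)/2$. By (1),
$$f(x^+)\ge f_*+\frac{f^*-f_*}\rho\ge\frac{f^*}\rho, \tag{9}$$
so $f(x^+)\ge Crk/4$.

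If the formula is far, put $d=\lceil D/\alpha\rceil=O(r)$. By Lemma 5, with probability $1-o(1)$, for no choice of $k$ labels does the graph of agreeing pairs have a subgraph with minimum degree at least $d$. So $f^*\le dk$.

For a large constant $C$, two runs of the algorithm distinguish the cases with probability above $\frac23$, in time $O(2^{\eta N})$. This contradicts Gap-ETH. □

The proof uses only (9). So the lower bound holds already for finding one point with relative accuracy $1-1/\rho$. It also gives the following statement.

**Corollary 2** *Under Gap-ETH, binary constraint satisfaction with $k$ variables and alphabet size $n$ cannot be approximated within $k/(Cr)$ in time $O(n^r)$, for any fixed $k$ and $r\ge2$. In particular, it has no $o(k)$-approximation in time $g(k)\,n^{O(1)}$.*

## 5 Extension to convex objectives

The hard objectives of Section 4 are indefinite. For convex objectives the exponent of $k$ is halved.

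**Theorem 4** *Consider only convex quadratic functions on $\Delta_n^k$, $k\ge2$.*

1. *The ratio $6+4\sqrt k$ is attained in time polynomial in $n$ and $k$.*
2. *Assume Gap-ETH. There is a constant $C$ such that, for all fixed $k$ and $r\ge2$, no algorithm with running time $O(n^r)$ has ratio $\sqrt k/(Cr\log^2k)$.*

**Proof:**
1\. Denote $\|u\|_Q=\langle Qu,u\rangle^{1/2}$. By an edge we mean a difference of two vertices of one factor, extended by zeros. We form the following pairs of feasible points.

- For every edge $u$, take a maximizer and a minimizer of $\langle Qu,\cdot\rangle$ on $\mathcal F$.
- In each factor take a longest edge $u_a$. Choosing the signs one after another, we get $\|\sum_a\pm u_a\|_Q^2\ge\sum_a\|u_a\|_Q^2$. Take two vertices of $\mathcal F$ with the difference $\sum_a\pm u_a$.

Evaluate $f$ at these points and at the midpoints of the pairs. Also run the procedure of Lemma 1 with a single vertex $z$ in place of $A$. Let $\omega$ be the difference between the largest and the smallest of all values obtained.

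By (3), the points of each pair are at distance at most $2\sqrt\omega$. Hence $\sum_a\|u_a\|_Q^2\le4\omega$, and $\langle Qu,x-x'\rangle\le2\sqrt\omega\,\|u\|_Q$ for every edge $u$ and all $x,x'\in\mathcal F$. A difference $w$ of two vertices of $\mathcal F$ is a sum of vectors $w_a$, each an edge of the $a$th factor or zero. Therefore
$$\|w\|_Q^2=\sum_a\langle Qw_a,w\rangle\le2\sqrt\omega\sum_a\|u_a\|_Q\le4\sqrt k\,\omega.$$
This bounds the squared diameter of $\mathcal F$. Finally,
$$f(y)=2\Phi(z,y)-f(z)+\|y-z\|_Q^2,$$
and (2) gives $f^*-f_*\le(6+4\sqrt k)\omega$.

2\. We may assume that the ratio is at least one, so $k$ is large. Choose a prime $q$ between $\sqrt k/4$ and $\sqrt k/2$. The projective plane of order $q$ has $m=q^2+q+1\le k$ points and $m$ lines. Apply the construction of Section 4 with the $m$ points as indices and
$$\alpha=\frac{\eta}{12Br(q+1)}.$$
To every line $L$ we assign one simplex. Its coordinates are the assignments $\pi$ to the variables of $\bigcup_{a\in L}T_a$ which satisfy all these clauses. As before, we may assume that every line has exactly $n$ coordinates, with $n^r=O(2^{\eta N/2})$. The other $k-m$ simplices are not used. Define
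$$f(x)=\sum_{a}\ \sum_{\text{labels }\sigma\text{ of }a}\Big(\sum_{L\ni a}\ \sum_{\pi\text{ extends }\sigma}x^{(L,\pi)}\Big)^2.$$
This function is convex and non-negative, and its matrix is computed in time $n^2N^{O(1)}$. If the formula is satisfiable, then $f^*\ge m(q+1)^2$.

Let the formula be far, and let the conclusion of Lemma 5 hold. A vertex $x$ of $\mathcal F$ selects an assignment $\pi_L$ for every line. Say that $(a,\sigma)$ *lies on* $L$ if $a\in L$ and $\pi_L$ extends $\sigma$. The number of such lines is the *weight* of $(a,\sigma)$. Then $f(x)$ is the sum of the squared weights.

Consider the graph on the pairs of positive weight, in which two pairs are adjacent if they lie on a common line. It has at most $m(q+1)\le m^2$ vertices. Adjacent labels agree. Two points determine one line, so the neighbors of a vertex carry different indices. By Lemma 5, every set of $j$ vertices spans at most $dj$ edges, where
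$$d=\lceil2D\log m/\alpha\rceil=O(rq\log k),\qquad d\ge q+1.$$

Take a non-empty class of pairs with weights in $[2^i,2^{i+1})$. Let $n_L$ of them lie on $L$, and let $W=\sum_Ln_L$. The class has at most $W/2^i$ vertices, and it spans $\frac12\sum_Ln_L(n_L-1)$ edges. Hence
$$\frac{W^2}m\le\sum_Ln_L^2\le W\Big(1+\frac{2d}{2^i}\Big).$$
So its contribution to $f(x)$ is at most
$$2^{i+1}W\le2m(2^i+2d)\le6md.$$
There are $O(\log k)$ classes, and a convex function attains its maximum at a vertex. Therefore $f^*=O(mrq\log^2k)$.

The two cases differ by a factor $\Omega(\sqrt k/(r\log^2k))$. We conclude by (9), as in Theorem 3. □

We do not know whether the factor $\log^2k$ can be removed.

## References

[1] Yu. Nesterov, "Global quadratic optimization on the sets with simplex structure," CORE Discussion Paper, 1999.

[2] Yu. Nesterov, "Global quadratic optimization via conic relaxation," CORE Discussion Paper #9860, 1998.

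[3] I.M. Bomze and E. de Klerk, "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming," *Journal of Global Optimization*, 24 (2002) 163–185.

[4] V. Bhattiprolu, E. Lee and A. Naor, "A framework for quadratic form maximization over convex sets through nonconvex relaxations," STOC 2021.

[5] V. Bhattiprolu, "Inapproximability of $\ell_1\to\ell_2$ subspace distortion," arXiv:2611.22531, 2026.

[6] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[7] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," ICALP 2017.

[8] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph," STOC 2017.

[9] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan, "From Gap-ETH to FPT-inapproximability: clique, dominating set, and more," FOCS 2017.

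[10] I. Dinur and P. Manurangsi, "ETH-hardness of approximating 2-CSPs and directed Steiner network," ITCS 2018; arXiv:1805.03867.

[11] P. Manurangsi, "Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem)," SODA 2020.

[12] P. Manurangsi, A. Rubinstein and T. Schramm, "The strongish planted clique hypothesis and its consequences," ITCS 2021.

[13] D.R. Karger, P.N. Klein and R.E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *Journal of ACM*, 42 (1995) 321–328.

[14] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, Cambridge University Press, 1989, 148–188.

## Appendix: Proof of Lemma 4

Start with the current set equal to $R'$, and reveal the indices outside $I'$ in a fixed order. If an index belongs to $I$, add all vertices with this index to the current set. Call a vertex outside $R'$ *active* if, just before its index is revealed, its neighbors in $R'$ meet at least two components of the current induced subgraph.

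A vertex of $R'$ is never split, since it connects its own neighbors. Components can only merge, so every split vertex is active. Whether a vertex is active is determined before its index is revealed. Therefore, if $Y$ is the number of active vertices which get added, then
$$\mathrm EY\ge\beta\cdot\mathrm E(\text{number of split vertices}).$$
It remains to show that always $Y\le\lambda(H)|R'|$.

1. Let all indices be different. The number of components meeting $R'$ is initially at most $|R'|$ and never increases. It decreases whenever an active vertex is added. Hence $Y\le|R'|$.

2. In the general case, take an active vertex which gets added. It has two neighbors in $R'$ lying in different components. Charge it to a neighbor whose component is not larger than the other one. At this step, the component of the charged neighbor at least doubles in size. Vertices with the same index have no common neighbors, so a vertex of $R'$ is charged at most once per step. Its component can double at most $\log v$ times. Hence $Y\le|R'|\log v$. □
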